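# Robust regression on heavy-tailed elliptical data: Exact law and sharp asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adomaityte, Defilippis, Loureiro and Sicuro used the replica method to predict the high-dimensional limit of ridge-regularised M-estimators with heavy-tailed elliptical covariates. We show that their prediction is the limit of an identity that is exact at every sample size and dimension. If the expectations in the fixed-point equations are replaced by sample averages, the solution has precisely the law of the M-estimator in a random dimension, with explicit weights. No moment or smoothness assumption is needed. We deduce error bounds of the optimal relative order $d^{-1/2}$, and a necessary and sufficient condition for the replica prediction to hold. When the condition fails the estimator diverges, and for the Huber loss we find the rate and a stable limit law. A comparison inequality extends the method to elliptical mixtures with general convex penalties.

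## 1 Introduction

Suppose that a vector $\beta_\star\in\mathbb R^d$ is to be estimated from $n$ independent pairs $(x_i,y_i)$, with real labels $y_i\sim P_0(\cdot\mid\beta_\star^\top x_i)$. We study the M-estimator
$$
\hat\beta=\operatorname*{argmin}_{\beta\in\mathbb R^d}\ \sum_{i=1}^n\ell(y_i,\beta^\top x_i)+\frac\lambda2|\beta|^2, \tag{1}
$$
where $|\cdot|$ is the Euclidean norm. The leading example is the linear model $y_i=\beta_\star^\top x_i+\eta_i$ with the Huber loss $\ell(y,t)=\rho_\delta(y-t)$, where $\rho_\delta(t)=\int_0^{|t|}\min(x,\delta)\,dx$.

**Heavy-tailed data —** The covariates are elliptical:
$$
x_i=\sigma_iz_i,\qquad z_i\sim\mathcal N(0,I_d/d), \tag{2}
$$
with independent random scales $\sigma_i>0$. This family includes the multivariate Student and Cauchy laws. The main result of Adomaityte et al. [1, Result 2.4] describes the errors of $\hat\beta$ as $n/d\to\alpha$ through scalar fixed-point equations, provided that the limit exists. Its derivation is not rigorous. It also leaves open when the limit exists, how accurate it is at finite size, and what happens when there is no limit.

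**Main contributions —**

- We determine the joint law of $\hat\beta$ and all its fitted values exactly, for every $n$, every $d\ge2$ and every $\lambda>0$. The convex loss, the scale law and the label law are arbitrary (Theorem 2.3).
- We prove sub-Gaussian deviation bounds of relative order $d^{-1/2}$, with constants that involve no moment of the scales or labels (Theorem 2.4).
- We show that the prediction of [1] holds if and only if one explicit random variable is square integrable (Theorem 2.6). For the Huber loss this gives a sharp threshold in the two tail exponents, and a stable limit beyond it (Corollary 3.1).
- For elliptical mixtures with any scatter matrix and any convex penalty, we bound the probability of an event for the estimator by its weighted probability under the sampled fixed-point equations (Theorem 4.2).

**Related works —** Proportional limits for robust regression were proved for Gaussian designs in [2, 3], and by El Karoui [4] for elliptical designs under moment conditions on the scales. Bellec and Koriyama [5] proved solvability of the fixed-point equations for Gaussian linear models through a convex problem in a Hilbert space, following [6]. Appendix B.3 adapts their argument. Recent work treats infinite-variance noise with Gaussian design [7], non-Gaussian data satisfying a Poincaré inequality [8] and, by the replica method, independent stable entries [9].

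The surrogate problem below is essentially the auxiliary problem of Gordon's inequality and the convex Gaussian min-max theorem [10, 3]. That theorem compares optimal *values*. The passage from values to minimisers costs a square root, so the resulting finite-sample bounds [11, 12] have precision at best $d^{-1/4}$. We compare the laws of the *minimisers* directly, and obtain an equality. Relations between data-dependent quantities at the parametric rate were obtained by Bellec [13] using Stein's formula.

Our proof is a Kac–Rice computation. Such computations have been applied to empirical risks at exponential precision [14, 15]. Here the expected determinant is evaluated exactly, by the matching expansion of Godsil and Gutman [16]. The closest exact results that we know are in integral geometry, where the same coefficients govern Gaussian tubes and random intersections [17, 18] and give laws for random conic programs [19]. Theorem 2.3 is a statement of this kind for the full solution of (1). To our knowledge it is new even for Gaussian covariates.

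## 2 Exact law and high-dimensional asymptotics

This section states the results for (1). Proofs are in Appendices A and B.

**Assumption 2.1 (Data).** The pairs $(x_i,y_i)$ are i.i.d. The covariates follow (2), with $d\ge2$ and any law of $\sigma$ on $(0,\infty)$. The kernel $P_0$ is arbitrary, and $B:=|\beta_\star|/\sqrt d>0$.

**Assumption 2.2 (Predictor).** The loss $\ell:\mathbb R^2\to[0,\infty)$ is measurable and convex in its second argument, and $\lambda>0$.

Put
$$
\zeta_i=\beta_\star^\top z_i/B\sim\mathcal N(0,1),\qquad \phi_i(t)=\ell(y_i,\sigma_it),\qquad L(t)=\sum_i\phi_i(t_i),
$$
and let $\mathcal S=(\sigma_i,\zeta_i,y_i)_{i\le n}$. We describe the estimator by
$$
\hat c=\frac{\beta_\star^\top\hat\beta}{Bd},\qquad \hat s=\Big(\frac{|\hat\beta|^2}d-\hat c^2\Big)^{1/2},\qquad \hat t_i=z_i^\top\hat\beta .
$$
By rotational invariance, the component of $\hat\beta$ orthogonal to $\beta_\star$ has an independent uniform direction, so this triple determines the law of $\hat\beta$. The estimation error is $|\hat\beta-\beta_\star|^2/d=(\hat c-B)^2+\hat s^2$, and the fitted values are $\sigma_i\hat t_i$. The prediction on a fresh sample is distributed, jointly with its label, as $\sigma(\hat c\zeta+\hat sh)$, where $h\sim\mathcal N(0,1)$ is independent.

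Fix $\mathcal S$. For $k\ge1$, let $G$ be an $n\times(k-1)$ standard Gaussian matrix and consider
$$
\min_{c\in\mathbb R,\ w\in\mathbb R^{k-1}}\ L(c\zeta+Gw)+\frac{\lambda d}2(c^2+|w|^2). \tag{3}
$$
Let $P_k$ be the law of $(c,s,t)=(c,|w|,c\zeta+Gw)$ at the minimiser. This is the M-estimation problem in dimension $k$, and $P_d$ is the conditional law of $(\hat c,\hat s,\hat t)$ given $\mathcal S$.

**The fixed-point equations —** For $\theta=(c,s,v)$ with $s,v>0$, set
$$
t=\operatorname{prox}_{v\phi}(c\zeta+sh),\qquad T=c\zeta+sh-t,
$$
where $\operatorname{prox}_{v\phi}(\omega)$ minimises $\phi(t)+(t-\omega)^2/(2v)$. The equations are
$$
\lambda vc+\mathsf A[\zeta T]=0,\qquad \lambda vs+\mathsf A[hT]=s,\qquad \mathsf A[T^2]^{1/2}=s. \tag{4}
$$
We use three versions of the average $\mathsf A$:

- *population:* $\mathsf A=\alpha\,\mathbb E$, over $(\sigma,\zeta,y,h)$;
- *conditional:* $\mathsf A=d^{-1}\sum_i\mathbb E_h$, with $(\zeta,\phi)=(\zeta_i,\phi_i)$ in the $i$th term;
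- *sampled:* $\mathsf A=d^{-1}\sum_i$, with an independent $h_i\sim\mathcal N(0,1)$ in the $i$th term.

The population version is the system of [1, Result 2.4] after Gaussian integration by parts. In the notation used there, $m=Bc$, $q=c^2+s^2$, $\hat m=c/(Bv)$, $\hat q=s^2/v^2$, $\hat v=1/v-\lambda$ and $f=-T/(\sigma v)$.

The sampled version comes from a convex problem with no random matrix. For $r>0$ and $h\sim\mathcal N(0,I_n)$, define the *surrogate*
$$
\min_{c,s,t}\ L(t)+\frac{\lambda d}2(c^2+s^2)\quad\text{subject to}\quad|c\zeta+sh-t|\le rs. \tag{5}
$$
It has a unique minimiser $(\tilde c,\tilde s,\tilde t)$, whose law we call $Q_r$. If $r=\sqrt d$ and $\tilde s>0$, its optimality conditions are the sampled equations (4), with a unique $\tilde v>0$. We put $\tilde v=0$ if $\tilde s=0$.

**Theorem 2.3 (Exact law).** *Under Assumptions 2.1 and 2.2, the following hold for every realisation of $\mathcal S$.*

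*(a) For every $r>0$,*
$$
Q_r=\sum_{k\ge1}\pi_k(r)P_k,\qquad \pi_k(r)=\frac{r^{k-2}e^{-r^2/2}}{2^{k/2}\Gamma(k/2)}\quad(k\ge2), \tag{6}
$$
*with $\pi_1(r)=\mathbb P(\mathcal N(0,1)>r)$. In particular, for Borel $E\subset\{s>0\}$, the probability $P_d(E)$ is $2^{d/2}\Gamma(d/2)$ times the coefficient of $r^{d-2}$ in the power series $e^{r^2/2}Q_r(E)$.*

*(b) For $r=\sqrt d$ and every Borel set $E$,*
$$
P_d(E)\le4\,\mathbb E\Big[\mathbf 1\{(\tilde c,\tilde s,\tilde t)\in E\}\,\min\big(\sqrt d,\ (\lambda\tilde v)^{-1/2}\big)\Big]. \tag{7}
$$

The weights concentrate on $k=r^2+O(r)$. Thus solving the sampled equations amounts, in law, to computing the true estimator in dimension $d+O(\sqrt d)$. The event $E$ is unrestricted: it may concern the largest residual, for example, or the exact set of clipped observations.

Define the *defect* $e(\theta)$ as the sum of the absolute errors in the three conditional equations (4), divided by $s$.

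**Theorem 2.4 (Finite-sample accuracy).** *For every $A\ge1$ there is a constant $C$, depending only on $A$, with the following property. Under Assumptions 2.1 and 2.2, fix $\mathcal S$ and $\theta=(c,s,v)$ such that*
$$
1/A\le n/d\le A,\qquad|\zeta|^2\le Ad,\qquad\lambda v\ge1/A,\qquad e(\theta)\le1/C.
$$
*Let $\psi_1,\dots,\psi_n$ be 1-Lipschitz and let $0\le x\le\sqrt d/C$. Then, with conditional probability at least $1-Ce^{-x^2}$,*
$$
|\hat c-c|+|\hat s-s|+\Big|\frac1n\sum_i\big(\psi_i(\hat t_i)-\mathbb E_h\psi_i(t_i)\big)\Big|\le Cs\Big(e(\theta)+\frac x{\sqrt d}\Big), \tag{8}
$$
*where $t_i=\operatorname{prox}_{v\phi_i}(c\zeta_i+sh)$.*

If the loss is differentiable and some $\phi_i'(0)\ne0$, a triple with zero defect exists by Lemma B.2. For the square and Huber losses, the second equation in (4) then gives $1-\lambda v\le d^{-1}\sum_i\min(1,v\sigma_i^2)$. So if at most $d/4$ of the scales exceed $M$,
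$$
\lambda v\ge\frac{3\lambda}{4(\lambda+M^2n/d)},
$$
whatever the labels and the largest scales are.

The order $d^{-1/2}$ cannot be improved. For the Huber loss with labels so large that all residuals are clipped, $\hat s$ is a constant multiple of a $\chi_{d-1}$ variable.

**Assumption 2.5 (Proportional regime).** The law of $\sigma$, and $P_0,\ell,\lambda,B$, are fixed while $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. Moreover,
$$
\mathbb P(0\notin\partial\phi(0))>0,\qquad\alpha\,\mathbb P(\phi\text{ is not differentiable at }c\zeta)<1\quad\text{for all }c. \tag{9}
$$

The first condition excludes $\hat\beta\equiv0$. The second holds for every differentiable loss, and for every convex loss $\rho(y-t)$ if the label laws have no atoms.

The limit is governed by the ridge estimate from a single observation,
$$
p=\operatorname*{argmin}_{t\in\mathbb R}\Big\{\ell(y,\sigma t)+\frac\lambda2t^2\Big\}.
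$$

**Theorem 2.6 (Sharp asymptotics).** *Let Assumptions 2.1, 2.2 and 2.5 hold. All limits below are in probability.*

*(a) If $\mathbb Ep^2<\infty$, the population equations have exactly one solution $(c,s,v)$, and $(\hat c,\hat s)\to(c,s)$. For bounded continuous $\psi$,*
$$
\frac1n\sum_i\psi(y_i,\hat\beta^\top x_i)\to\mathbb E\psi(y,\sigma t),\qquad \mathbb E_{(x,y)}\psi(y,\hat\beta^\top x)\to\mathbb E\psi\big(y,\sigma(c\zeta+sh)\big).
$$

*(b) If $\mathbb Ep^2=\infty$, the population equations have no solution, and $|\hat\beta|^2/d\to\infty$. If in addition $\ell(y,\cdot)$ is Lipschitz uniformly in $y$, then*
$$
\frac{|\hat\beta-\beta_\star|^2}{\sum_ip_i^2}\to1,\qquad\frac{\hat c}{\hat s}\to0. \tag{10}
$$

## 3 Discussion

We now specialise to the linear model, with noise $\eta$ independent of $(\sigma,z)$.

### 3.1 Heavy-tailed labels

For the square loss, $p=\sigma y/(\lambda+\sigma^2)$. The replica prediction therefore holds exactly when $\mathbb E\eta^2<\infty$, for every law of $\sigma$. For the Huber loss,
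$$
|p|=\min\Big(\frac{\delta\sigma}\lambda,\ \frac{\sigma|y|}{\lambda+\sigma^2}\Big). \tag{11}
$$
Either of the conditions $\mathbb E\sigma^2<\infty$ and $\mathbb E|\eta|<\infty$ then suffices.

### 3.2 Heavy-tailed covariates and labels together

When both conditions fail, the two tails can combine to make the Huber estimator diverge.

**Corollary 3.1 (Breakdown of Huber regression).** *In the proportional regime, take the Huber loss with $\delta>0$. Suppose that $\mathbb P(\sigma>x)\sim C_\sigma x^{-2a}$ and $\mathbb P(|\eta|>x)\sim C_\eta x^{-\kappa}$, with all four constants positive. Put*
$$
\gamma=a+\kappa,\qquad C_*=\frac{2aC_\sigma C_\eta}{2a+\kappa}\Big(\frac\delta\lambda\Big)^{2a+\kappa},\qquad\varepsilon_n=\frac{|\hat\beta-\beta_\star|^2}d.
$$

- *If $\gamma>1$, then $\varepsilon_n\to(c-B)^2+s^2$ in probability.*
- *If $\gamma=1$, then $\varepsilon_n/\ln n\to\alpha C_*$ in probability.*
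- *If $\gamma<1$, then $n^{1-1/\gamma}\varepsilon_n\to\alpha\big(C_*\Gamma(1-\gamma)\big)^{1/\gamma}S_\gamma$ in law, where $\mathbb Ee^{-xS_\gamma}=e^{-x^\gamma}$ for $x\ge0$.*

The threshold does not depend on $\alpha$, $\lambda$ or $\delta$. In the last case the error remains random at leading order, so no deterministic order parameters can describe it.

**Scope —** We do not treat $\lambda=0$, which [1] also allows. The limit of the estimation error is proved in probability, and we do not claim convergence of its mean.

## 4 General penalties on an elliptical mixture

A version of (7) holds without rotational symmetry.

**Assumption 4.1 (Mixture data and predictor).** Let $x_i=\mu_i+\sigma_i\Sigma^{1/2}z_i$. Here $\Sigma$ is positive definite, and the centres and scales $(\mu_i,\sigma_i)$ are arbitrary and independent of the $z_i$. Labels are generated as before. The estimator $\hat\beta$ is the almost surely unique minimiser of $\sum_i\ell(y_i,\beta^\top x_i)+R(\beta)$, with $\ell$ as in Assumption 2.2 and $R:\mathbb R^d\to\mathbb R$ convex.

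Condition on the centres, the scales, the labels and the projections $\beta_\star^\top x_i$. Then
$$
(\beta^\top x_i/\sigma_i)_{i\le n}=M\beta+GU\beta .
$$
The matrix $M$ is fixed, $G$ is $n\times(d-1)$ standard Gaussian, and $U=O^\top\Sigma^{1/2}/\sqrt d$, where the columns of $O$ are an orthonormal basis of $(\Sigma^{1/2}\beta_\star)^\perp$. Put $\hat t=M\hat\beta+GU\hat\beta$.

For independent standard Gaussian vectors $\xi\in\mathbb R^{d-1}$ and $h\in\mathbb R^n$, the sampled equations for $(\beta,t,u)$, with $w=U\beta\ne0$ and $u\ne0$, are
$$
\begin{aligned}
&t=M\beta+|w|h-vu,\quad u\in\partial L(t),&& v=\xi^\top w/|u|\ge0,\\
&0\in\partial R(\beta)+M^\top u+U^\top(\hat vw-|u|\xi),&&\hat v=h^\top u/|w|\ge0.
\end{aligned} \tag{12}
$$
The two lines are proximal equations for the loss and for the penalty, as in [1, Section 4].

**Theorem 4.2 (Comparison of solutions).** *Under Assumption 4.1, for every Borel subset $E$ of $\mathcal O=\{(\beta,t):U\beta\ne0,\ L(t)>\inf L\}$, the conditional law satisfies*
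$$
\mathbb P\big((\hat\beta,\hat t)\in E\big)\le\sqrt{2\pi}\ \mathbb E\Big[(|\xi|+|h|)\,\mathbf 1\{\text{(12) has a solution with }(\beta,t)\in E\}\Big].
$$

Hence a subset of $\mathcal O$ that the sampled equations reach with probability $o((n+d)^{-1/2})$ is reached by the estimator with probability $o(1)$. We do not derive deterministic limits in this generality.

# Appendix

## A Derivation of the exact law

For a nonzero vector $u$, write $\bar u=u/|u|$ and let $\Pi_u$ be the projection onto $u^\perp$. Inside a block matrix, $\Pi_u$ acts on the block of $u$ only. The convex conjugate of $L$ is $L^*$.

### A.1 An expected determinant

**Lemma A.1.** *Let $H$ be a square matrix, and let $\Pi_1,\Pi_2$ be the projections onto mutually orthogonal subspaces $V_1,V_2$. Let $W=\Gamma-\Gamma^\top$, where $\Gamma$ is a standard Gaussian linear map from $V_2$ to $V_1$, extended by zero. Write*
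$$
\det(H+x\Pi_1+y\Pi_2)=\sum_{i,l}C_{il}x^iy^l.
$$
*Then $\mathbb E\det(H+W)=\sum_ii!\,C_{ii}$. If $H+H^\top$ is positive semidefinite, every $C_{il}$ is nonnegative.*

*Proof.* Use an orthonormal basis adapted to $V_1$ and $V_2$. Then $C_{il}$ is the sum of the principal minors of $H$ obtained by deleting $i$ indices of $V_1$ and $l$ indices of $V_2$. These minors are nonnegative when $H+H^\top$ is positive semidefinite.

In the Leibniz expansion of $\det(H+W)$, a monomial has nonzero mean only if each factor $W_{ab}$ comes with $W_{ba}$. Such a pair forms a transposition and contributes $-\mathbb EW_{ab}W_{ba}=1$. The expectation is therefore a sum, over partial matchings between the two index sets, of the principal minor on the unmatched indices. Two given sets of size $i$ have $i!$ matchings. ∎

### A.2 Proof of Theorem 2.3

Write $\Lambda=\lambda d$.

**The surrogate —** The objective of (5) is coercive on the feasible set and strictly convex in $(c,s)$, so $(\tilde c,\tilde s)$ is unique. If $\tilde s=0$, then $\tilde t=\tilde c\zeta$. If $\tilde s>0$, the constraint is active at every minimiser, since otherwise $s$ could be decreased. Strict convexity of the ball then makes $\tilde t$ unique.

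Slater's condition holds. When $s>0$ the multiplier is positive, and the optimality conditions say that some nonzero $u\in\partial L(t)$ satisfies
$$
t=c\zeta+sh-vu,\quad v=\frac{rs}{|u|},\quad\Lambda c+\zeta^\top u=0,\quad\Lambda s+h^\top u=r|u|. \tag{13}
$$
For $r=\sqrt d$ and $T=vu$, these are the sampled equations (4).

**Smoothing —** Suppose first that $L$ is smooth and strongly convex, so that $\nabla L$ is a diffeomorphism with inverse $\nabla L^*$. Let $f=(f_c,f_s,f_u)$ be an independent random vector with a continuous density $\varpi$, compactly supported in $\mathbb R\times(-\infty,0)\times\mathbb R^n$. In both (3) and (5), use the objective
$$
L(t+f_u)+\frac\Lambda2(c^2+s^2)-f_cc-f_ss.
$$
In (3) we have $s=|w|$, and the problem stays strictly convex because $f_s<0$. Record each minimiser as $(c,s,u)$, with $u=\nabla L(t+f_u)$. If $s>0$ then $u\ne0$, since otherwise stationarity in $s$ would give $\Lambda s=f_s$.

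We compute both densities at a fixed point $(c,s,u)$ with $s>0$ and $u\ne0$. For $g\in\mathbb R^n$, define
$$
\Phi(g)=\begin{pmatrix}\Lambda c+\zeta^\top u\\ \Lambda s+g^\top u\\ \nabla L^*(u)-c\zeta-sg\end{pmatrix},\qquad
H(g)=\begin{pmatrix}\Lambda&0&\zeta^\top\\0&\Lambda&g^\top\\-\zeta&-g&\nabla^2L^*(u)\end{pmatrix},
$$
and
$$
\Lambda'=-\frac{g^\top u}s,\qquad D(x)=\det(H(g)+x\Pi_u)=\sum_iD_ix^i,\qquad e^{\Lambda'x}D(x)=\sum_jK_j(g)x^j.
$$
By Lemma A.1, $D_i\ge0$. Wherever $\varpi(\Phi(g))>0$ we have $\Lambda'>\Lambda$, so $K_j(g)\ge0$ there. Below, $\mathbb E_g$ averages over $g\sim\mathcal N(0,I_n)$.

**Density of the surrogate —** As in (13), the point $(c,s,u)$ is the minimiser exactly when $f=\Phi(h-r\bar u)$. For fixed $h$, the map $(c,s,u)\mapsto\Phi(h-r\bar u)$ is injective because the minimiser is unique. Its derivative is $H(h-r\bar u)+v\Pi_u$, with $v=rs/|u|$, and has positive determinant.

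Change variables, average over $h$, and substitute $g=h-r\bar u$. This shift multiplies the standard Gaussian density by
$$
e^{-r^2/2-r\bar u^\top g}=e^{-r^2/2}e^{\Lambda'v}.
$$
The density of the surrogate is therefore
$$
e^{-r^2/2}\,\mathbb E_g\big[\varpi(\Phi(g))e^{\Lambda'v}D(v)\big]
=e^{-r^2/2}\sum_{j\ge0}\Big(\frac{rs}{|u|}\Big)^j\mathbb E_g\big[\varpi(\Phi(g))K_j(g)\big]. \tag{14}
$$

**Density of the estimator —** Take $k=j+2$, so that $w\in\mathbb R^{j+1}$. Temporarily add the term $-\epsilon\xi^\top w$ to the objective, with $\xi$ an independent standard Gaussian vector. On $\{w\ne0\}$, the optimality conditions are
$$
(f_c,\epsilon\xi,f_u)=\big(\Lambda c+\zeta^\top u,\ \ \Lambda w-f_s\bar w+G^\top u,\ \ \nabla L^*(u)-c\zeta-Gw\big).
$$
For fixed $(G,f_s)$, the right side is an injective function of $(c,w,u)$. Its derivative $J$ has positive definite symmetric part.

Put $g=G\bar w$, and let $G_\perp$ be the restriction of $G$ to $w^\perp$. Write $\mathsf n_\epsilon$ for the $\mathcal N(0,\epsilon^2I)$ density in any dimension. By change of variables, the density of $(c,w,u)$ is
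$$
\int df_s\ \mathbb E\Big[\varpi\big(\Phi_c(g),f_s,\Phi_u(g)\big)\,\mathsf n_\epsilon\big(\Phi_s(g)-f_s\big)\,\mathsf n_\epsilon(G_\perp^\top u)\,\det J\Big].
$$
The variables $g$, $\Pi_uG_\perp$ and $G_\perp^\top u\sim\mathcal N(0,|u|^2I_j)$ are independent, and $\det J$ is a polynomial in $(f_s,G)$. As $\epsilon\to0$, the two kernels therefore impose $f_s=\Phi_s(g)$ and $G_\perp^\top u=0$, and produce the factor $(2\pi|u|^2)^{-j/2}$. The convergence is bounded on compact subsets of $\{w\ne0,u\ne0\}$. The minimiser also converges, by strong convexity, so the limit is its density on this open set at $\epsilon=0$.

Under the two imposed conditions, $\Lambda-f_s/s=\Lambda'$, and
$$
J=\big(H(g)\oplus\Lambda'I_j\big)+W,
$$
where $W$ is a Gaussian skew-symmetric coupling of $u^\perp$ with $w^\perp$. Apply Lemma A.1 to the polynomial $D(x)(\Lambda'+y)^j$:
$$
\mathbb E[\det J\mid g]=\sum_ii!\binom ji\Lambda'^{\,j-i}D_i=j!\,K_j(g).
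$$
Now integrate over the sphere $|w|=s$, which has area $|S^j|s^j$. The density of $(c,s,u)$ in dimension $k=j+2$ is
$$
\frac{j!\,|S^j|}{(2\pi)^{j/2}}\Big(\frac s{|u|}\Big)^j\,\mathbb E_g\big[\varpi(\Phi(g))K_j(g)\big]. \tag{15}
$$

**Comparison —** Since $|S^j|=2\pi^{(j+1)/2}/\Gamma(\frac{j+1}2)$, the duplication formula gives
$$
\frac{j!\,|S^j|}{(2\pi)^{j/2}}=2^{k/2}\Gamma(k/2).
$$
The $j$th term of (14) is thus $\pi_k(r)$ times (15). This is the identity (6) on $\{s>0\}$ for the smoothed problems.

Every atom of a Poisson law with mean $m$ has mass at most $\min(1,m^{-1/2})$. Hence
$$
v^jK_j=\sum_{i\le j}D_iv^i\frac{(\Lambda'v)^{j-i}}{(j-i)!}\le\min\big(1,(\Lambda'v)^{-1/2}\big)\,e^{\Lambda'v}D(v).
$$
For $\psi\ge0$ vanishing on $\{s=0\}$, it follows that
$$
\pi_k(r)\int\psi\,dP_k\le\mathbb E\big[\psi\,\min(1,(\Lambda'v)^{-1/2})\big], \tag{16}
$$
with the right side evaluated at the surrogate. At that point, $\Lambda'v=r^2-h^\top(c\zeta+sh-t)/s$.

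**Removing the smoothing —** For general $L$, let $L_m$ be its mollification at scale $1/m$ plus $|t|^2/m$, and take $|f|\le1/m$. For fixed $G$ and $h$, the minimisers stay bounded and the objectives converge locally uniformly. By uniqueness, $(c,s,t+f_u)$ converges in each problem to the original minimiser. If $\tilde s>0$, the last formula and (13) also give $\Lambda'v\to\Lambda\tilde v$.

Use bounded continuous test functions of $(c,s,t+f_u)$ that vanish on $\{s=0\}$. Dominated convergence proves (6) on $\{s>0\}$, and (16) with $\Lambda\tilde v$ in place of $\Lambda'v$.

The weights with even $k$ sum to $1/2$, and those with odd $k\ge3$ sum to $\mathbb P(0<\mathcal N(0,1)<r)$. Both sides of (6) are therefore probability measures. On $\{s=0\}$, both are carried by the single point that solves (3) for $k=1$. They agree there too, which proves (a).

Stirling's formula gives
$$
\pi_d(\sqrt d)\ge\frac{e^{-1/(6d)}}{2\sqrt{\pi d}}\ge\frac1{4\sqrt d}.
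$$
Part (b) follows from (16) on $\{s>0\}$ and from (6) on $\{s=0\}$. ∎

### A.3 Proof of Theorem 4.2

Choose linear coordinates $\beta=(c,w)$ with $w=U\beta$. Suppose first that $L$ and $R$ are smooth and strongly convex. For $z=(c,w,u)$, put
$$
F_G(z)=\big(\nabla R(\beta)+M^\top u+(0,G^\top u),\ \ \nabla L^*(u)-M\beta-Gw\big),
$$
and let $H_G$ be its derivative. The estimator solves $F_G(z)=0$, with $t=\nabla L^*(u)$. Replace the right side $0$ by an independent vector $f$ with density $\varpi$. The solution then has density $\mathbb E[\varpi(F_G(z))\det H_G]$.

Fix $z$ with $w,u\ne0$, and write $G=G_1+\Pi_uG\Pi_w$. The two terms are independent, and $F_G(z)=F_{G_1}(z)$. By Lemma A.1, the density equals
$$
\mathbb E\Big[\varpi(F_{G_1}(z))\sum_ii!\,C_{ii}(G_1)\Big], \tag{17}
$$
where $C_{il}(G_1)\ge0$ are the coefficients of $\det(H_{G_1}+x\Pi_u+y\Pi_w)$.

Now put $G_0=h\bar w^\top-\bar u\xi^\top$ and $\tilde F(z)=F_{G_0}(z)$. The equations in (12) read $\tilde F(z)=0$. Differentiating, including through $G_0$, gives
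$$
D\tilde F=H_{G_0}+v\Pi_u+\hat v\Pi_w.
$$
Moreover, $\tilde F=(\nabla_\beta S,-\nabla_uS)$ for
$$
S=R(\beta)+u^\top M\beta-L^*(u)+|w|h^\top u-|u|\xi^\top w.
$$
On the product of half-spaces $\{\xi^\top w>0,\ h^\top u>0\}$, this function is strictly convex in $\beta$ and strictly concave in $u$. Hence $\tilde F$ is injective there.

Let $X=\xi^\top\bar w$ and $Y=h^\top\bar u$. These are independent standard Gaussians, and $v\hat v=XY$. In bases beginning with $\bar u$ and $\bar w$, both $G_0$ and $G_1$ vanish outside the first row and column. Their remaining entries are independent standard Gaussians, except that the corner of $G_0$ is $Y-X$.

The map $(X,Y)\mapsto(Y-X,XY)$ sends the positive quadrant bijectively onto $\mathbb R\times(0,\infty)$, with absolute Jacobian $X+Y$. Also, $X^2+Y^2=(Y-X)^2+2XY$. So for $\Theta\ge0$,
$$
\sqrt{2\pi}\,\mathbb E\big[\Theta(Y-X)(X+Y)(XY)^i;\ X,Y>0\big]=i!\,\mathbb E\,\Theta(\mathcal N(0,1)).
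$$
Thus (17) equals
$$
\sqrt{2\pi}\,\mathbb E\Big[(X+Y)\,\varpi(\tilde F(z))\sum_iC_{ii}(G_0)(v\hat v)^i;\ X,Y>0\Big].
$$
The sum is at most $\det D\tilde F$, and $X+Y\le|\xi|+|h|$. Integrating over $z$ and changing variables by $\tilde F$ proves the inequality for the perturbed equations.

Finally, approximate $L$ and $R$ as in A.2 and let $f\to0$. The estimators converge, by convexity and uniqueness. Let $K\subset E$ be compact, and let $K'\subset\mathcal O$ be a compact neighbourhood of $K$. Along perturbed solutions of (12) in $K'$, the gradients are bounded and their limit points are subgradients. The limit of $u$ is nonzero because $L(t)>\inf L$. Every limit point therefore solves (12).

The portmanteau theorem and the reverse Fatou lemma give the inequality with $K$ on the left and $K'$ on the right. Shrink $K'$ to $K$, using the same compactness, and conclude by inner regularity. ∎

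## B Asymptotic results

In this appendix, $\langle x,y\rangle=x^\top y/d$ and $\|x\|=|x|/\sqrt d$.

### B.1 Stability of the sampled equations

**Lemma B.1.** *Suppose that $\|\zeta\|,\|h\|\le2A$ and $1/A\le\lambda v^\circ\le2$. Let $(c^\circ,s^\circ,v^\circ)$ satisfy each sampled equation up to an error $\epsilon s^\circ$, with associated vectors $t^\circ,T^\circ$. There is $C=C(A)$ such that, if $\epsilon\le1/C$, the surrogate with $r=\sqrt d$ satisfies*
$$
|\tilde c-c^\circ|+|\tilde s-s^\circ|+\|\tilde t-t^\circ\|\le C\epsilon s^\circ,\qquad\tilde v\ge v^\circ/2.
$$

*Proof.* Replace $\phi_i(t)$ by $v^\circ\phi_i(s^\circ t)/(s^\circ)^2$ and $\lambda$ by $\lambda v^\circ$. We may then assume that $s^\circ=v^\circ=1$ and $\lambda\in[1/A,2]$, so that $u^\circ:=T^\circ\in\partial L(t^\circ)$. Implied constants depend only on $A$. The numbers
$$
f_c=\lambda c^\circ+\langle\zeta,T^\circ\rangle,\qquad f_s=\lambda+\langle h,T^\circ\rangle-\|T^\circ\|^2,\qquad\|T^\circ\|-1
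$$
are all $O(\epsilon)$.

For $\tau\in[0,1]$, put $r_\tau=1+\tau(\|T^\circ\|-1)$ and minimise
$$
\frac{L(t)}d+\frac\lambda2(c^2+s^2)-\tau(f_cc+f_ss)\quad\text{subject to}\quad\|T\|\le r_\tau s,\qquad T=c\zeta+sh-t.
$$
At $\tau=0$ this is the surrogate. A minimiser with $s\ge1/2$ has $\lambda s>\tau f_s$, so it is unique, by the argument in A.2. With $\nu=T/\|T\|$, it is characterised by the existence of $b>0$ such that
$$
u=b\nu\in\partial L(t),\quad\|T\|=r_\tau s,\quad\langle\zeta,u\rangle=\tau f_c-\lambda c,\quad b\,(r_\tau-\langle h,\nu\rangle)=\lambda s-\tau f_s. \tag{18}
$$
The reference point satisfies (18) at $\tau=1$, with $b^\circ=\|T^\circ\|$.

Let $\Delta$ denote the difference from the reference point, and put $D=|\Delta c|+|\Delta s|+\|\Delta\nu\|$. Suppose that $D$ is at most a small constant $D_0(A)$. Since $r_\tau-\langle h,\nu\rangle=\lambda+O(\epsilon+D)$, the last equation gives $\Delta b=O(\epsilon+D)$. From (18) we also obtain
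$$
\langle\zeta,\Delta u\rangle=-\lambda\Delta c+O(\epsilon),\qquad\langle h,\Delta u\rangle=\Delta b-\lambda\Delta s+O(\epsilon),
$$
$$
\langle\Delta u,\Delta T\rangle=\Delta b\,(\Delta s+O(\epsilon))+\tfrac12\big(b\|T^\circ\|+b^\circ\|T\|\big)\|\Delta\nu\|^2.
$$
Monotonicity of $\partial L$ gives $\langle\Delta u,\ \Delta c\,\zeta+\Delta s\,h-\Delta T\rangle\ge0$. The terms $\Delta b\,\Delta s$ cancel, leaving
$$
\lambda\big((\Delta c)^2+(\Delta s)^2\big)+\tfrac12\|\Delta\nu\|^2\le O(\epsilon)(D+\epsilon).
$$
So $D\le D_0$ implies $D\le C_1\epsilon$, and $C_1\epsilon<D_0$ for small $\epsilon$.

In the variables $(c,s,T/r_\tau)$, the feasible set is fixed and the objective is jointly continuous and uniformly coercive. The set of minimisers is therefore upper semicontinuous in $\tau$. It follows that the set of $\tau$ having a minimiser with $D\le C_1\epsilon$ is closed. By uniqueness and the implication above, it is also open. It contains $1$, and hence $0$. At $\tau=0$ we get $\|\Delta t\|=O(\epsilon)$ and $\tilde v=\|T\|/b=1+O(\epsilon)$. ∎

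### B.2 Proof of Theorem 2.4

At the given $\theta$, each $T_i$ is a nondecreasing $s$-Lipschitz function of $h_i$. In particular, the conditional average of $hT$ is nonnegative, so $\lambda v\le1+e(\theta)\le2$.

The quantities $\|T\|$, $\langle\zeta,T\rangle$ and $n^{-1}\sum_i\psi_i(t_i)$ are $(Cs/\sqrt d)$-Lipschitz functions of $h$. By the Gaussian Poincaré inequality, the mean of $\|T\|$ is within $s/\sqrt d$ of its root mean square. For the remaining quantity, write
$$
\langle h,T\rangle=\langle h,T(0)\rangle+\frac1d\sum_ih_i\big(T_i(h_i)-T_i(0)\big).
$$
The first term is Gaussian with variance at most $Cs^2/d$, because $\|T(0)\|\le(\mathbb E\|T\|^2)^{1/2}+s\sqrt{n/d}\le Cs$. The summands in the second term are independent and lie in $[0,sh_i^2]$.

Apply Gaussian concentration and Bernstein's inequality, with $1\le x\le\sqrt d/2$. With probability at least $1-Ce^{-x^2}$, we have $\|h\|\le2A$, and all four quantities are within $Csx/\sqrt d$ of their conditional counterparts.

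Lemma B.1 then applies with $\epsilon=e(\theta)+Cx/\sqrt d$, provided that $x\le\sqrt d/C_2$ for a large constant $C_2$. Let $E$ be the set of triples violating (8). This set does not depend on $h$, and we have shown that
$$
Q_{\sqrt d}(E)\le Ce^{-x^2},\qquad\mathbb P\big(\lambda\tilde v<1/(2A)\big)\le Ce^{-d/C_2^2}.
$$
By (7),
$$
P_d(E)\le4\sqrt{2A}\,Ce^{-x^2}+4\sqrt d\,Ce^{-d/C_2^2}.
$$
This is at most $C'e^{-x^2}$ for $x\le\sqrt d/(2C_2)$. The case $x<1$ follows by enlarging the constant. ∎

### B.3 Existence of a solution

**Lemma B.2.** *Let $(\zeta,\phi)$ have any law such that $\mathbb E\zeta^2<\infty$, $\mathbb Ep^2<\infty$ and (9) holds. Then (4), with $\mathsf A=\alpha\mathbb E$, has a solution.*

Taking the empirical law and $\alpha=n/d$ covers the conditional equations.

*Proof.* We follow the method of [5]. Work in the space $L^2$ of functions of $(\zeta,\phi,h)$, with norm $\|\cdot\|_2$. Since $-\lambda p\in\partial\phi(p)$, we have $\phi(t)-\phi(p)\ge-\lambda p(t-p)$. Hence $\Psi(t)=\mathbb E[\phi(t)-\phi(p)]$ is convex, is bounded below by a continuous affine function, and is lower semicontinuous by Fatou's lemma. Minimise
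$$
\alpha\Psi(t)+\frac\lambda2(c^2+s^2)\quad\text{subject to}\quad\sqrt\alpha\,\|T\|_2\le s,\qquad T=c\zeta+sh-t.
$$
There is a strictly feasible point of finite value. Indeed, take $c=0$ and $s=1$, with $t=h$ on $\{\phi(h)+\phi(p)\le M\}$ and $t=p$ elsewhere, for $M$ large. On the feasible set $\|t\|_2=O(|c|+s)$, so the objective is coercive. A minimiser and a multiplier $b\ge0$ therefore exist.

The optimality conditions provide $u\in L^2$ with $u\in\partial\phi(t)$ almost surely and
$$
\sqrt\alpha\,\|u\|_2\le b,\qquad\lambda c+\alpha\mathbb E[\zeta u]=0,\qquad\lambda s+\alpha\mathbb E[hu]=b.
$$
In addition, $u=bT/(\sqrt\alpha\|T\|_2)$ if $T\ne0$.

Suppose that $s=0$, so that $t=c\zeta$. Outside the event $N$ that $\phi$ is not differentiable at $c\zeta$, the variable $u$ does not depend on $h$. By Cauchy–Schwarz,
$$
b=\alpha\mathbb E[hu;N]\le b\sqrt{\alpha\mathbb P(N)}.
$$
The second condition in (9) forces $b=0$, and then $u=0$ and $c=0$. This contradicts the first condition.

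Thus $s>0$. Then $b>0$, since $b=0$ would give $u=0$ and $s=0$. The constraint is active, and $v=s/b$ gives $T=vu$ and (4). ∎

### B.4 Proof of Theorem 2.6

**The convergent case —** Take a population solution $\theta$, which exists by Lemma B.2. The law of large numbers gives $e(\theta)\to0$ and $|\zeta|^2/d\to\alpha$. Theorem 2.4 then gives $(\hat c,\hat s)\to(c,s)$.

Applying the same theorem with $\psi_i=\psi(\sigma_i,y_i,\cdot)$, for bounded Lipschitz $\psi$, shows that the empirical law of $(\sigma_i,y_i,\hat t_i)$ converges weakly to the law of $(\sigma,y,t)$. This proves the training limit. The test limit follows by dominated convergence.

By the law of large numbers, any population solution satisfies the sampled equations up to $o(1)$. The proof of Lemma B.1 shows that it is the limit of $(\tilde c,\tilde s,\tilde v)$. It is therefore unique.

**Divergence —** If $u\in\partial\phi(t)$, then $t=\operatorname{prox}_{\phi/\lambda}(t+u/\lambda)$. Since $p=\operatorname{prox}_{\phi/\lambda}(0)$ and proximal maps are 1-Lipschitz,
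$$
|p|\le2|t|+|u|/\lambda. \tag{19}
$$
A population solution has $t$ and $u=T/v$ in $L^2$. So none exists when $\mathbb Ep^2=\infty$.

Let $Z$ have rows $z_i^\top$. For a $d\times k$ matrix with independent $\mathcal N(0,1/d)$ entries, the extreme singular values lie within $\sqrt{k/d}+x$ of $1$ with probability at least $1-2e^{-dx^2/2}$ [20]. A union bound over supports gives constants $C,\epsilon>0$ such that, with probability tending to one, $\|Z\|_{\rm op}\le C$ and
$$
\|Z^\top u\|\ge\|u\|/2\quad\text{for all }u\text{ with at most }\epsilon n\text{ nonzero entries.} \tag{20}
$$

Suppose that $\|\hat\beta\|\le M_0$. Then $\|\hat t\|\le CM_0$, so all but $\epsilon n/2$ entries of $\hat t$ lie in a fixed bounded open interval. By the law of large numbers, all but $\epsilon n/2$ of the $\phi_i$ are $M_1$-Lipschitz on that interval, for a constant $M_1$.

Choose $u\in\partial L(\hat t)$ with $Z^\top u=-\lambda\hat\beta$. At most $\epsilon n$ of its entries exceed $M_1$ in absolute value. Applying (20) to those entries bounds $\|u\|$ by a constant. Then (19) bounds $d^{-1}\sum_ip_i^2$ by a constant. This average tends to infinity, so $\mathbb P(\|\hat\beta\|\le M_0)\to0$.

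**Lipschitz losses —** Take $\theta_n=(0,s_n,1/\lambda)$, where $s_n^2=d^{-1}\sum_ip_i^2\to\infty$. Then $T_i(0)=-p_i$ and $|T_i|\le C\sigma_i$. For the conditional average, it follows that
$$
\frac{\mathsf A[(T+p)^2]}{s_n^2}\le\frac1d\sum_i\mathbb E_h\min\Big(h^2,\frac{4C^2\sigma_i^2}{s_n^2}\Big)\to0.
$$
Thus $\mathsf A[T^2]^{1/2}=s_n(1+o(1))$ and $\mathsf A[hT]=\mathsf A[h(T+p)]=o(s_n)$. For every $M$, we also have
$$
|\langle\zeta,p\rangle|\le M\sqrt{n/d}\,\|\zeta\|+s_n\big\|(\zeta_i\mathbf 1\{|p_i|>M\})_i\big\|.
$$
Letting first $n$ and then $M$ tend to infinity gives $\mathsf A[\zeta T]=o(s_n)$. Hence $e(\theta_n)\to0$. Theorem 2.4 gives $\hat s/s_n\to1$ and $\hat c/s_n\to0$, which proves (10). ∎

### B.5 Proof of Corollary 3.1

Condition (9) holds because the Huber loss is differentiable and $\mathbb P(y\ne0)>0$. Let $p'$ be the right side of (11) with $\eta$ in place of $y$. Since $y=\sigma B\zeta+\eta$, we have $\big||p|-p'\big|\le B|\zeta|$. As $x\to\infty$,
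$$
\mathbb P(p'>x)=\mathbb P\Big(\sigma>\frac{\lambda x}\delta,\ |\eta|>x\Big(\sigma+\frac\lambda\sigma\Big)\Big)
\sim C_\eta x^{-\kappa}\,\mathbb E\Big[\sigma^{-\kappa};\ \sigma>\frac{\lambda x}\delta\Big]\sim C_*x^{-2\gamma}.
$$
Hence $\mathbb Ep^2<\infty$ exactly when $\gamma>1$, and Theorem 2.6(a) covers that case.

If $\gamma\le1$, then (10) and the triangle inequality give $\varepsilon_n=(1+o_{\mathbb P}(1))\,d^{-1}\sum_ip_i'^2$. The summands are i.i.d. and nonnegative, with $\mathbb P(p'^2>x)\sim C_*x^{-\gamma}$. By the classical limit theorems [21], their sum divided by $n\ln n$ tends to $C_*$ in probability when $\gamma=1$. When $\gamma<1$, their sum divided by $(C_*\Gamma(1-\gamma)n)^{1/\gamma}$ tends in law to $S_\gamma$. ∎
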